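# A short proof of the minimax upper bound for the integral of a power of a density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tchetgen, Li, Robins and van der Vaart estimate $\int f^p$, for an integer $p\ge3$ and a density $f$ in a ball of $C^\alpha[0,1]^d$ with $\alpha\le d/4$, by a $U$-statistic built from projections at three levels. We give a short proof that its mean square error is $O(n^{-8\alpha/(d+4\alpha)})$, under their conditions on the projections and the levels, provided that the middle level is at least of the order of the first. The variance is bounded by a sample split and one telescoping sum, with no Hoeffding decomposition. The proviso is tacit in their proof and automatic for $\alpha\le d/12$. For $\alpha>d/12$ it cannot simply be dropped, and we find its weakest form.

**AMS 2000 subject classifications:** Primary 62G05; 62G20

**Keywords and phrases:** Integral functional; Projection estimator; Sample splitting; $U$-statistic

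## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations with a common density $f$ on $[0,1]^d$, and let $p\ge2$ be an integer. The quantity to be estimated is $\psi(f;p)=\int f^p$. The model is the set $\mathcal F$ of densities whose norm $\|f\|_\alpha$ in the Hölder space $C^\alpha[0,1]^d$ is at most a constant $M$. We assume throughout that

$$0<\beta:=\alpha/d\le 1/4. \tag{1.1}$$

The benchmark for the mean square error is then

$$r_n:=n^{-8\beta/(1+4\beta)}, \tag{1.2}$$

the order of the minimax lower bound of Birgé and Massart [2].

The quadratic functional was studied in [1] and [7], and the cubic one, with the Haar basis and $d=1$, in [5]. Tchetgen, Li, Robins and van der Vaart [11] attained (1.2) for every $p\ge3$ and $d$ with general projections. To control the variance of their estimator, they bound the second moment of a product kernel and transfer this bound to degenerate $U$-statistics. They then go through the Hoeffding decomposition, for eight patterns of levels and every subset of the arguments. Related calculations are given in [9], for higher moments with the Haar basis, and in [3], for convolution kernels with a single bandwidth.

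We prove the theorem of [11], for the same estimator and the same class of projections, without any of these steps. We compare the $U$-statistic with the integral of a product of independent density estimators, and replace the factors by their means one at a time. Each replacement produces a conditionally linear statistic, so that only the variance of a sample mean is ever computed. One correction to the statement is needed: for $\beta>1/12$ the range printed in [11] for the middle level includes values at which the conclusion can fail. We prove the conclusion on the rest of the range, and show that this is exactly the part on which it holds for all admissible projections.

The estimator and the substance of the bias calculation are due to [11], following [5]. Averaging a split-sample statistic over permutations is a device of Hoeffding [4], and the telescoping sum is the usual Doob martingale decomposition. Independent estimators are inserted into bilinear functionals in [10] and [8], and into multilinear forms by Koltchinskii and Li [6]. Theorem 2.1 of [6] is the closest precedent that we know for our lemma: there too, one factor contributes only $n^{-1/2}$ to the error. Here the factors have different resolutions, and we arrange for that factor to be the finest one. The proof uses no result from these papers.

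Section 2 lists the conditions on the projections, and Section 3 illustrates the argument for $p=2$. The theorem is stated in Section 4 and proved in Section 5.

For a function $h$ of $p$ arguments, symmetric or not, and $n\ge p$, we let $\mathbb U_nh$ be the average of $h(Z_{i_1},\dots,Z_{i_p})$ over all ordered $p$-tuples of distinct indices. Integrals are over $[0,1]^d$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, on the levels or on $f\in\mathcal F$.

## 2. Projections

For $k\in\mathbb N$, let $K_k$ be the orthogonal projection of $L_2[0,1]^d$ onto a finite-dimensional subspace. Its kernel is $K_k(z,y)=\sum_ie_i(z)e_i(y)$, for an orthonormal basis $(e_i)$ of the subspace. Thus the kernel is symmetric, and

$$\|K_kg\|_2\le\|g\|_2,\qquad \int K_k(z,y)^2\,dy=K_k(z,z). \tag{2.1}$$

We impose the two conditions of [11]: for each fixed $q\in\mathbb N$ and all $l_1,\dots,l_q,k\in\mathbb N$,

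$$\int\prod_{j=1}^qK_{l_j}(z,z)\,dz\lesssim\prod_{j=1}^ql_j, \tag{2.2}$$

$$\|g-K_kg\|_\infty\lesssim\|g\|_\alpha\,k^{-\beta},\qquad g\in C^\alpha[0,1]^d. \tag{2.3}$$

Suitable wavelet projections satisfy both ([11], Section 2). The subspaces need not be nested.

Write $\bar f_k=K_kf$. By (2.3), the functions $f$ and $\bar f_k$ are uniformly bounded. By (2.2), each $e_i$ lies in every $L_q$ with $q<\infty$, which justifies the interchanges of integral and expectation below.

## 3. Quadratic functional

Let $\hat f_1$ and $\hat f_2$ be the projection estimators of level $k$ computed from the two halves of the sample. Then

$$\int\hat f_1\hat f_2-\int\bar f_k^2=\int\bar f_k(\hat f_1-\bar f_k)+\int\hat f_1(\hat f_2-\bar f_k).$$

The first term on the right is a centred sample mean with variance $O(1/n)$. Given the first half of the sample, the second term is also a centred sample mean, with variance $O(\|\hat f_1\|_2^2/n)$. Since $\mathbb E\|\hat f_1\|_2^2\lesssim1+k/n$, we recover the familiar variance bound $n^{-1}(1+k/n)$. Balancing it against the squared bias $\|f-\bar f_k\|_2^4\lesssim k^{-4\beta}$ gives $r_n$.

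The level of the last factor played no part in the variance bound. The same is true for a product of $p$ factors, as Lemma 5.1 will show.

## 4. Main result

For kernels $L_1,\dots,L_p$, define

$$[L_1,\dots,L_p](z_1,\dots,z_p)=\int\prod_{j=1}^pL_j(z,z_j)\,dz.$$

This expression is linear in each $L_j$, and $\mathbb E\,\mathbb U_n[L_1,\dots,L_p]=\int\prod_jL_jf$. Given levels $k_1,k_2,k_3$, put $D_{ij}=K_{k_j}-K_{k_i}$, and let $L^{(t)}$ stand for $t$ consecutive entries equal to $L$. The estimator of [11] is $\mathbb U_nb$, where

$$b=\sum_{t=0}^2\binom pt\big[K_{k_1}^{(p-t)},D_{13}^{(t)}\big]+\binom p3\big[K_{k_1}^{(p-3)},D_{12},D_{12},D_{12}+3D_{23}\big]. \tag{4.1}$$

**Theorem 4.1.** *Let $p\ge3$, assume (1.1), and let the projections satisfy (2.2) and (2.3). Suppose that*

$$k_1\asymp n,\qquad k_3\asymp n^{2/(1+4\beta)},\qquad n^{(3/2-2\beta)/(1+4\beta)}\lesssim k_2\lesssim n^{(3/2+2\beta)/(1+4\beta)}. \tag{4.2}$$

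*Then*

$$\sup_{f\in\mathcal F}\mathbb E\big(\mathbb U_nb-\psi(f;p)\big)^2\lesssim r_n+k_2^{-6\beta}.$$

*The right side is of order $r_n$ if*

$$k_2\gtrsim k_3^{2/3}, \tag{4.3}$$

*and (4.3) holds whenever $k_2\gtrsim k_1$.*

Theorem 4.1 of [11] asserts the rate $r_n$ under (4.2) alone, but its proof treats the levels as ordered, with $k_2\gtrsim k_1$. For $\beta\le1/12$ this ordering follows from (4.2). For $\beta>1/12$ it does not, and Remark 5.1 shows that the assertion fails for some admissible projections whenever (4.3) fails. The theorem above therefore covers every choice of levels for which that assertion is true.

## 5. Proof

We prove one lemma and then the theorem, assuming (2.2) and (2.3) throughout. The closing remark on (4.3) is not part of the proof.

**Lemma 5.1.** *For all levels $l_1,\dots,l_p$ and $h=[K_{l_1},\dots,K_{l_p}]$,*

$$\operatorname{var}\mathbb U_nh\lesssim\frac1n\prod_{j=1}^{p-1}\Big(1+\frac{l_j}n\Big).$$

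**Proof.** Take disjoint sets $I_1,\dots,I_p\subset\{1,\dots,n\}$ of size $m=\lfloor n/p\rfloor$, and put

$$\hat f_j(z)=\frac1m\sum_{i\in I_j}K_{l_j}(z,Z_i),\qquad f_j=\mathbb E\hat f_j=\bar f_{l_j},\qquad T=\int\hat f_1\cdots\hat f_p.$$

The statistic $T$ is the average of $h(Z_{i_1},\dots,Z_{i_p})$ over $I_1\times\dots\times I_p$, so its average over all permutations of the sample is $\mathbb U_nh$. Each permuted copy has the law of $T$. By convexity, $\operatorname{var}\mathbb U_nh\le\operatorname{var}T$.

Both $\hat f_j(z)$ and $\int g\hat f_j=m^{-1}\sum_{i\in I_j}K_{l_j}g(Z_i)$ are sample means. As $f$ and $f_j$ are bounded, (2.1) gives, for fixed $z$ and $g\in L_2$,

$$\mathbb E\hat f_j(z)^2\lesssim1+\frac{K_{l_j}(z,z)}n,\qquad \mathbb E\Big(\int g\,(\hat f_j-f_j)\Big)^2\lesssim\frac1n\int g^2. \tag{5.1}$$

Now telescope:

$$T-\mathbb ET=\sum_{j=1}^p\int G_j\,(\hat f_j-f_j),\qquad G_j=\hat f_1\cdots\hat f_{j-1}\,f_{j+1}\cdots f_p.$$

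The function $G_j$ is independent of $\hat f_j$, and its own factors are independent. Apply the second bound in (5.1) conditionally on $G_j$, and then the first. The $j$th term is seen to have second moment at most a constant times

$$\frac1n\int\mathbb EG_j^2\lesssim\frac1n\int\prod_{i<j}\Big(1+\frac{K_{l_i}(z,z)}n\Big)dz\lesssim\frac1n\prod_{i<j}\Big(1+\frac{l_i}n\Big),$$

where the last step multiplies out the product and uses (2.2). The bound is largest for $j=p$. ∎

**Proof of Theorem 4.1.** Conditions (1.1) and (4.2) give

$$n\lesssim k_3\lesssim n^2,\qquad k_3^2/n\lesssim k_2^2\lesssim nk_3,\qquad k_3/n^2\asymp k_3^{-4\beta}\asymp r_n. \tag{5.2}$$

*Variance.* Multiplying out (4.1) expresses $b$ as a fixed linear combination of kernels $[K_{l_1},\dots,K_{l_p}]$. In each of them $l_1=\dots=l_{p-3}=k_1\asymp n$, and the pair $(l_{p-2},l_{p-1})$ either equals $(k_1,k_3)$ or lies in $\{k_1,k_2\}^2$. By Lemma 5.1 and (5.2),

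$$\operatorname{var}\mathbb U_nb\lesssim\frac1n\Big(1+\frac{k_3}n+\frac{k_2^2}{n^2}\Big)\lesssim r_n.$$

*Bias.* Put $w=\bar f_{k_3}-\bar f_{k_1}$ and $v=\bar f_{k_3}-\bar f_{k_2}$. Since $k_1,k_2\lesssim k_3$, condition (2.3) gives $\|w\|_\infty\lesssim n^{-\beta}$ and $\|v\|_\infty\lesssim k_2^{-\beta}$. Applied to $f$, the last three entries of (4.1) have product

$$(w-v)^2(w+2v)=w^3-3wv^2+2v^3.$$

Comparison with the binomial expansion of $(\bar f_{k_1}+w)^p=\bar f_{k_3}^p$ therefore yields

$$\mathbb E\,\mathbb U_nb=\int\bar f_{k_3}^p+\binom p3\int\bar f_{k_1}^{p-3}(2v^3-3wv^2)+O(w_*^4),\qquad w_*:=\|w\|_\infty.$$

By (5.2), both $\|wv^2\|_\infty\lesssim(nk_2^2)^{-\beta}$ and $w_*^4\lesssim n^{-4\beta}$ are $O(k_3^{-2\beta})$.

Next, $e=f-\bar f_{k_3}$ is orthogonal to the range of $K_{k_3}$, and $\|f^{p-1}\|_\alpha\lesssim1$ by the product rule for Hölder norms. Taylor's formula and (2.3) give

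$$\int f^p-\int\bar f_{k_3}^p=p\int\big(f^{p-1}-K_{k_3}(f^{p-1})\big)\,e+O(\|e\|_\infty^2)=O(k_3^{-2\beta}).$$

Since $k_3^{-2\beta}\asymp r_n^{1/2}$, we conclude that

$$\mathbb E\,\mathbb U_nb-\psi(f;p)=2\binom p3\int\bar f_{k_1}^{p-3}v^3+O(r_n^{1/2}). \tag{5.3}$$

The integral is $O(k_2^{-3\beta})$, which proves the risk bound. Under (4.3) we have $k_2^{-6\beta}\lesssim k_3^{-4\beta}\asymp r_n$. Finally, $k_2\gtrsim k_1$ implies $k_2^3\gtrsim nk_2^2\gtrsim k_3^2$, which is (4.3). ∎

**Remark 5.1** (necessity of (4.3)). Assume that $M>\|1\|_\alpha$. Let $K_k$ project onto the functions that are polynomials of degree at most $\alpha$ on each cube of the regular grid with $\lfloor k^{1/d}\rfloor^d$ cubes. For $d=1$ this is the histogram with $k$ bins. By scaling, $K_k(z,z)\lesssim k$ and the operators $K_k$ are uniformly bounded on $L_\infty$. Hence (2.2) holds, and (2.3) follows by Taylor approximation on each cube.

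Let $W$ be the space of smooth functions that have compact support in $(0,1)^d$ and are orthogonal to all polynomials of degree at most $\alpha$. Some $g\in W$ has $\int g^3\ne0$. Otherwise polarization would give $\int g^2h=0$ for all $g,h\in W$, so that $g^2$ would be a polynomial, which is impossible for a nonzero $g\in W$. Fix such a $g$, extend it periodically, and set

$$f(z)=1+N^{-\alpha}g(Nz),\qquad N=\lfloor k_2^{1/d}\rfloor.$$

After multiplying $g$ by a small constant, we have $f\in\mathcal F$ for every $N$, and $\bar f_{k_2}=1$.

Suppose that (4.2) holds but $k_2=o(k_3^{2/3})$ along a subsequence. Along it, (2.3) gives $\bar f_{k_1}=1+o(1)$ and $v(z)=N^{-\alpha}\big(g(Nz)+o(1)\big)$, uniformly in $z$. The integral in (5.3) is then $N^{-3\alpha}\big(\int g^3+o(1)\big)$. The squared bias thus has exact order $k_2^{-6\beta}$, which is of larger order than $r_n$.

For example, $d=1$, $\alpha=1/4$, $k_1=k_3=n$ and $k_2=\lfloor\sqrt n\rfloor$ satisfy (4.2). The maximal risk is then of order $n^{-3/4}$, whereas $r_n=n^{-1}$.
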